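# On the price of an unknown covariance matrix in Mahalanobis-distance based penalized empirical likelihood

Claude

*Autonomous unpublished manuscript*

We consider tests on the mean of $n$ iid vectors of arbitrary dimension $p\ge 18n$. The covariance matrix is unknown, has bandwidth $l$ with $2\le l=o(n)$, and has condition number at most $\kappa$. Under a fourth moment condition on quadratic forms, we show that the smallest uniformly detectable squared Mahalanobis distance has the exact order
$$\frac{\sqrt p}{n}\,\big\{1+\kappa\,(l/n)^{5/2}\big\}.$$
When $\kappa(l/n)^{5/2}\to0$, a penalized empirical likelihood ratio has a pivotal normal limit and attains the maximin power of the Gaussian problem with known covariance. This includes a range where the covariance cannot be estimated within any constant factor. If the order of the coordinates is unknown, the data are sub-Gaussian and $p/n^2\to\infty$, the exponent in this threshold falls from $5/2$ to $2$, up to logarithmic factors in $p$. We also find the exact detection rate for approximately banded matrices with decay exponent below 2.

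KEYWORDS AND PHRASES: Banded covariance, Condition number, Empirical likelihood, High dimension, Minimax testing, Regularization.

## 1. INTRODUCTION

The empirical likelihood (EL) of Owen (1988) gives nonparametric tests on a mean that adapt to the covariance of the data. Its behavior when the dimension $p$ grows with the sample size $n$ was studied by Hjort, McKeague and Van Keilegom (2009), Chen, Peng and Qin (2009) and Shen and Xu (2026). For $p>n/2$ its convex hull constraint breaks down (Tsao, 2004). The penalized EL (PEL) of Bartolucci (2007) replaces that constraint by a Mahalanobis penalty.

Lahiri and Mukhopadhyay (2012a) derived a normal limit for the PEL ratio as $p\to\infty$. They assumed that the standardized sample covariance matrix is within $o_p(p^{-1/2})$ of the identity, which excludes $p\ge n$. For larger $p$ they proposed substituting another matrix for its inverse, and they simulated a tapered version without supporting theory. Their companion paper (2012b) allows $p=o(n^2)$ under short range dependence, but it gives up the Mahalanobis distance for componentwise scaling. *This paper asks how much of the Mahalanobis test can be retained, by any method, when $p$ exceeds $n$ and the coordinates are dependent like a time series.*

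The answer turns on the condition number $\kappa$ of the covariance matrix $\Sigma$. The Euclidean tests of Bai and Saranadasa (1996) and Chen and Qin (2010) can lose a factor of order $\kappa$ in squared Mahalanobis distance, so ill-conditioned problems are those where the Mahalanobis penalty matters most. Tests that use estimated correlations include those of Cai, Liu and Xia (2014) and Chen, Li and Zhong (2019) for sparse means with $\kappa$ bounded, the composite test of Feng et al. (2017), the neighborhood test of Li, Qiu and Li (2017), and the test of Yang, Zheng and Li (2024) for linearly structured precision matrices. A recent preprint (arXiv:2612.45183) studies the loss caused by unknown spiked eigenvectors. The usual plug-in argument requires estimating $\Sigma$ with relative operator norm error $o(1/\kappa)$. With the optimal rates of Cai, Zhang and Zhou (2010), this needs $\kappa=o(n^{1/2})$ at best. We know of no earlier result that gives the true dependence on $\kappa$.

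To describe the results, let $\Sigma$ have bandwidth $l$, with $2\le l=o(n)$ and $p\ge18n$, and suppose that a fourth moment condition holds. With $\Sigma$ known, squared Mahalanobis distances of order $\sqrt p/n$ are detectable. We prove the following.

1. Not knowing $\Sigma$ costs a factor of exact order $1+\kappa(l/n)^{5/2}$. If $\kappa(l/n)^{5/2}\to0$, a PEL test loses nothing in maximin power, however large $p$ is.
2. Estimating $\Sigma$ within a constant factor requires $\kappa(l/n)^2=O(1)$. Thus the Mahalanobis test can be matched when the Mahalanobis distance cannot be estimated.
3. If the bandedness holds only in an unknown order of the coordinates, as allowed in Lahiri and Mukhopadhyay (2012a), the threshold for matching that test has exponent 2, up to logarithmic factors. Here the upper bound assumes sub-Gaussian data and the lower bound assumes $p/n^2\to\infty$.

The exponent $5/2$ arises as follows. A sample of size $n$ determines the covariance of about $n$ consecutive coordinates. Patching such windows together costs a factor $1+\kappa(l/n)^2$. However, the signal lost in patching reappears in regression residuals at the seams, which make up only a fraction $l/n$ of the coordinates. These residuals can be given a weight of nearly $(n/l)^{1/2}$ without changing the null variance. The resulting penalty uses big and little blocks, but it amplifies the little blocks instead of discarding them.

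Section 2 defines the PEL. Section 3 states the conditions and the results, including those for approximately banded matrices. Section 4 gives examples and the limits of the theory. The proofs are in Section 5.

## 2. FORMULATION OF THE PEL

Let $X_1,\dots,X_n$ be iid in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma$. We test $H_0:\mu=\mu_0$ at level $\alpha\in(0,1)$. The penalty depends on integers $N$, $m\ge b$, and a weight $w\ge1$.

Set $n_1=n-2N$ and reserve the last $2N$ observations as a pilot sample. Put $\tilde X_i=(X_{n_1+2i}-X_{n_1+2i-1})/\sqrt2$ and
$$S=N^{-1}\sum_{i=1}^N\tilde X_i\tilde X_i'+n^{-4}\mathbb I_p .$$
For a set $I$ of coordinates, $S_I$ denotes the principal submatrix, and $S_I^{-1}$ is padded with zeros to size $p\times p$ when needed.

Divide $\{1,\dots,p\}$ into consecutive intervals $B_0,D_1,B_1,\dots,D_q,B_q$. The little blocks $D_k$ have length $b$. The big blocks $B_k$ have length $m$, except that $m\le|B_q|\le3m$. Let $J_k=B_{k-1}\cup B_k$ and $I_k=J_k\cup D_k$, and define
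$$\hat\Omega=\sum_{k=0}^qS_{B_k}^{-1}+w\sum_{k=1}^q\big(S_{I_k}^{-1}-S_{J_k}^{-1}\big).\tag{2.1}$$
The $k$th term of the second sum is the Mahalanobis form of the residual of $D_k$, regressed on its two neighbors. Hence $\hat\Omega$ is nonnegative definite. It is also location invariant.

Following Bartolucci (2007), define the PEL ratio
$$R_n(\mu_0)=\sup_\pi\Big(\prod_{i=1}^{n_1}n_1\pi_i\Big)\exp\{-\lambda(v-\mu_0)'\hat\Omega(v-\mu_0)\},\qquad v=\sum_{i=1}^{n_1}\pi_iX_i,\tag{2.2}$$
where $\pi$ ranges over probability vectors. Let $\hat S$ be the unbiased sample covariance matrix of $X_1,\dots,X_{n_1}$. The *PEL test* rejects $H_0$ when
$$T_n(\mu_0)\equiv\frac{n_1}{\lambda\sqrt{2p}}\Big\{-\log R_n(\mu_0)-\frac{\lambda}{n_1}\operatorname{tr}(\hat\Omega\hat S)\Big\}>z_\alpha,\tag{2.3}$$
where $z_\alpha$ is the upper $\alpha$ point of the standard normal distribution function $\Phi$. Throughout, $\lambda\sim c_0n/p$ for a fixed $c_0\in(0,\infty)$.

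## 3. MAIN RESULTS

### 3.1 Conditions

We work with triangular arrays, and always assume that $p\ge18n$, that $l=l_n$ is an integer with $2\le l=o(n)$, and that $\kappa=\kappa_n\ge1$. Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the semidefinite order. A matrix has *bandwidth* $k$ if its $(i,j)$ entries vanish for $|i-j|>k$.

Fix $\beta\in(0,\infty]$. Put $a(k)=(l/k)^\beta$ if $\beta<\infty$, and $a(k)=0$ if $\beta=\infty$. Let $\mathcal C=\mathcal C(\beta,l,\kappa)$ be the class of matrices with $\kappa^{-1}\mathbb I_p\preceq\Sigma\preceq\mathbb I_p$ such that, for every integer $k\ge l$,
$$\|\Sigma-A_k\|\le a(k)\quad\text{for some symmetric }A_k\text{ of bandwidth }k .$$
Let $\mathcal C^*$ be the class obtained from $\mathcal C$ by permuting the coordinates in all possible ways. For $x\ge l$, set
$$\omega(x)=(l/x)^{\beta\wedge2}\ \ (\beta\neq2),\qquad \omega(x)=(l/x)^2\log(ex/l)\ \ (\beta=2).$$

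**Conditions:**

**(C.1)** There is a constant $K$ such that $Y=\Sigma^{-1/2}(X_1-\mu)$ satisfies $\operatorname{Var}(Y'AY)\le K\|A\|_F^2$ for all symmetric $A$.

**(C.2)** $\Sigma\in\mathcal C$.

**(C.3)** $N\ge n^{1/2}$, $l\le b\le m$ and, with $\Lambda=1+\kappa\omega(m)$,
$$\frac Nn+\frac mN+\frac{w^2b}m+\frac\Lambda w+\kappa a(b)\Lambda^{1/2}\to0 .$$

Condition (C.1) holds if $X_1-\mu$ is a linear transform of independent standardized variables with uniformly bounded fourth moments, which is the usual model in this literature.

In (C.2), the upper bound on $\Sigma$ only fixes the units. The case $\beta=\infty$ is exact bandedness, and it includes every $l$-dependent sequence with eigenvalues in the stated range. For finite $\beta$, suitable $l$ and after rescaling, $\mathcal C$ contains the nonsingular matrices in the class of Cai, Zhang and Zhou (2010) that have condition number at most $\kappa$. Stationarity is not assumed.

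Condition (C.3) concerns only the tuning parameters.

### 3.2 The main results

Measure the distance from $H_0$ by
$$h(\mu)=n(\mu-\mu_0)'\Sigma^{-1}(\mu-\mu_0)/\sqrt{2p}.$$
For Gaussian data with $\Sigma$ known, the chi-squared test is maximin against $\{h(\mu)\ge h\}$, and its power is $\Phi(h-z_\alpha)+o(1)$ (cf. Ingster and Suslina, 2003). We call this the *oracle power*. Define
$$\Delta_n=(l/n)^{\beta\wedge5/2},\qquad
\bar\Delta_n=\begin{cases}\Delta_n,&\beta<2\text{ or }\beta=\infty,\\ \omega(n),&\beta=2,\\ (l/n)^{(10\beta+2)/(4\beta+3)},&2<\beta<\infty.\end{cases}$$

**Theorem 1.** *If $\kappa\bar\Delta_n\to0$, the tuning parameters can be chosen to satisfy (C.3). Under (C.1)–(C.3), $T_n(\mu)\to^dN(0,1)$ at the true mean $\mu$, and for any sequence of hypothesized values $\mu_0$,*
$$P\{T_n(\mu_0)>z_\alpha\}\ge\Phi\{h(\mu)-z_\alpha\}-o(1).\tag{3.1}$$

The first limit can also be written as
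$$p^{1/2}\{\log R_n(\mu)+\lambda\operatorname{tr}(\hat\Omega\hat S)/n_1\}\to^dN(0,2c_0^2).$$
This is the limit law of Lahiri and Mukhopadhyay (2012a), now with a data-based centering and no upper bound on $p$. The conclusions hold along every admissible sequence of distributions, and hence uniformly.

For the converse, call a sequence $h_n$ *undetectable* over a class of covariance matrices if the following holds. Take any tests whose maximal size, over Gaussian laws with $\Sigma$ in the class, is at most $\alpha+o(1)$. Then their minimal power, over such laws with $h(\mu)\ge h_n$, is at most $\alpha+o(1)$.

**Theorem 2.**

*(a) Every sequence $h_n=o(1+\kappa\Delta_n)$ is undetectable over $\mathcal C$.*

*(b) Let $h_n/(1+\kappa\bar\Delta_n)\to\infty$. Under (C.1) and (C.2), the PEL test, applied after adding suitable Gaussian noise to the data and rescaling, has size tending to $\alpha$ and power tending to one on $\{h(\mu)\ge h_n\}$.*

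*(c) Suppose that an estimator $\hat\Sigma$ satisfies $P(\Sigma\preceq\hat\Sigma\preceq M_n\Sigma)\ge3/4$ for every centered Gaussian law with $\Sigma\in\mathcal C$. Then $\liminf M_n/\{\kappa(l/n)^{\beta\wedge2}\}>0$.*

Thus, for $\beta=\infty$ and for $\beta<2$, the minimax rate for the squared Mahalanobis distance is exactly $(\sqrt p/n)(1+\kappa\Delta_n)$. In these cases the oracle power is attained if $\kappa\Delta_n\to0$. If $\kappa\Delta_n\to\infty$, no test has nontrivial worst-case power at any bounded $h$.

**Theorem 3.**

*(a) Suppose that (C.1) holds, $E e^{u'Y}\le e^{K|u|^2}$ for all $u$, $\Sigma\in\mathcal C^*$, $l\log p=o(n)$ and $\kappa\,\omega(n/\log p)\to0$. Then there is a pilot matrix $\hat\Omega$, depending on $(\beta,l,\kappa)$ but not using the unknown order, for which $T_n(\mu)\to^dN(0,1)$ and (3.1) hold.*

*(b) If $p/n^2\to\infty$ and $\kappa(l/n)^{\beta\wedge2}\to\infty$, every bounded sequence $h_n$ is undetectable over $\mathcal C^*$.*

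## 4. EXAMPLES

The moving average model simulated by Lahiri and Mukhopadhyay (2012a) has $l=5$ and bounded $\kappa$. Theorem 1 gives a calibrated PEL test with the oracle power in that model, for every $p\ge18n$. Indeed, the single choice $N\approx n^{0.9}$, $m\approx n^{0.8}$, $b\approx n^{0.4}$, $w=n^{0.1}$ satisfies (C.3) for all fixed $(\beta,l,\kappa)$.

To separate the three thresholds, take $\beta=\infty$, $l=2$, $p=n^3$ and $\kappa=n^{9/4}$, with Gaussian data. The PEL test attains the oracle power. Yet no estimator recovers $\Sigma$, uniformly over $\mathcal C$, within a factor $o(n^{1/4})$. If the coordinates are shuffled, no test does better in the worst case than tossing a coin, at any bounded $h$.

The theory has the following limits. For $2\le\beta<\infty$ and a known order, the rates $\Delta_n$ and $\bar\Delta_n$ do not match, and we have not determined the exact rate. The two parts of Theorem 3 differ by logarithmic factors, and part (a) uses an exhaustive search. The long memory model of the earlier simulation study is not treated. All results are asymptotic, and we report no simulations.

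## 5. PROOFS

The letters $C$ and $c$ denote positive constants depending at most on $K$, $\beta$ and $c_0$. The Hadamard product is written $A*W$, and $\mathbf 1$ is a vector or matrix of ones.

Condition (C.1) implies $E(u'Y)^4\le(K+1)|u|^4$. It is inherited by standardized linear images of $Y$. By expanding the quadratic form, it is also inherited, with a larger constant, by the concatenation of two independent vectors that satisfy it. In particular it applies to the $\tilde X_i$.

### 5.1 Three lemmas

Lemma 1 is a version of the IMS localization formula (cf. Cycon et al., 1987). Lemma 2 borrows the substructuring idea of domain decomposition (cf. Toselli and Widlund, 2005). Lemma 3 uses the leave-one-out method of random matrix theory.

**Lemma 1.** *Let $\Sigma\in\mathcal C$ and $m\ge l$. Let $W_{ij}=e_i'e_j$, where $e_1,\dots,e_p$ are unit vectors with $|e_i-e_{i+1}|\le C/m$. Then $\|\Sigma*W-\Sigma\|\le C\omega(m)$.*

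*Proof.* If $M_{ij}=f_i'g_j$, then $\|A*M\|\le\|A\|\max_i|f_i|\max_j|g_j|$. Hence
$$\|A*(\mathbf 1-W)\|\le2\|A\|\quad\text{for every }A.\tag{5.1}$$

Suppose that $A$ has bandwidth $k$. It is then block tridiagonal, with blocks of size at most $k$. On any one block, $1-W_{ij}=|f_i-f_j|^2/2$, where $f_i=e_i-e_{i_0}$ for a nearby index $i_0$ and $|f_i|\le Ck/m$. Expanding the square, and treating the three block diagonals separately, gives
$$\|A*(\mathbf 1-W)\|\le C(k/m)^2\|A\|.$$
This settles the case $\beta=\infty$.

For finite $\beta$, choose $r$ with $2^rl\le m<2^{r+1}l$ and write
$$\Sigma=A_l+\sum_{j=1}^r(A_{2^jl}-A_{2^{j-1}l})+(\Sigma-A_{2^rl}).$$
The two bounds give $C(l/m)^2\sum_{j=0}^r2^{(2-\beta)j}+C2^{-r\beta}\le C\omega(m)$. $\square$

Assume (C.2) and (C.3) until the end of Section 5.2. Put $\delta=a(b)$ and $\mathcal E=\Sigma-A_b$, so that $\|\mathcal E\|\le\delta$ and $\kappa\delta\to0$. Call two sets of coordinates *separated* if their distance exceeds $b$. The big blocks are pairwise separated, and so are the $I_k$ with $k$ of a given parity.

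Let $U$ be the union of pairwise separated sets $U_k$. Between different $U_k$ the entries of $\Sigma$ are those of $\mathcal E$, so $\|\Sigma_U-\bigoplus_k\Sigma_{U_k}\|\le2\delta$. Therefore
$$(1-2\kappa\delta)\bigoplus_k\Sigma_{U_k}\preceq\Sigma_U\preceq(1+2\kappa\delta)\bigoplus_k\Sigma_{U_k}.\tag{5.2}$$

For $\theta\in\mathbb R^p$, define
$$r_k=\theta_{D_k}-\Sigma_{D_kJ_k}\Sigma_{J_k}^{-1}\theta_{J_k},\qquad\Psi_k=\Sigma_{D_k}-\Sigma_{D_kJ_k}\Sigma_{J_k}^{-1}\Sigma_{J_kD_k},$$
$$Q_0=\sum_k\theta_{B_k}'\Sigma_{B_k}^{-1}\theta_{B_k},\qquad Q_1=\sum_kr_k'\Psi_k^{-1}r_k .$$

**Lemma 2.** *Uniformly in $\theta$, $\ \theta'\Sigma^{-1}\theta\le(1+o(1))(Q_0+wQ_1)$.*

*Proof.* Write $\|y\|_\Sigma^2=y'\Sigma y$, so that $|y|^2\le\kappa\|y\|_\Sigma^2$. Let $x=\Sigma^{-1}\theta$. Among vectors supported on $I_k$ that agree with $x$ on $D_k$, let $x_k$ minimize $\|\cdot\|_\Sigma$. Then $\Sigma x_k$ vanishes on $J_k$, and
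$$\theta'x_k=r_k'x_{D_k},\qquad\|x_k\|_\Sigma^2=x_{D_k}'\Psi_kx_{D_k}.$$

Choose cutoff functions $\chi_k$ supported on $I_k$ as follows. Set $\chi_k=1$ on $D_k$, $\chi_1=1$ on $B_0$ and $\chi_q=1$ on $B_q$. On each remaining $B_k$, let $(\chi_k,\chi_{k+1})$ be the cosine and sine of an angle that increases linearly from $0$ to $\pi/2$. Lemma 1 applies to $e_i=(\chi_k(i))_k$. By the minimality of $x_k$,
$$\sum_k\|x_k\|_\Sigma^2\le\sum_k\|\chi_kx\|_\Sigma^2=x'(\Sigma*W)x\le C\Lambda\|x\|_\Sigma^2.\tag{5.3}$$

The vector $z=x-\sum_kx_k$ is supported on the big blocks. Let $z_k$ be its restriction to $J_k$. Since $z_k'\Sigma x_k=0$ and the support of $z-z_k$ is separated from $I_k$, we have $z'\Sigma x_k=(z-z_k)'\mathcal Ex_k$. Each coordinate lies in at most two of the $I_k$. Hence, by (5.3),
$$\Big|\sum_kz'\Sigma x_k\Big|\le C\delta|z|\Big(\sum_k|x_k|^2\Big)^{1/2}\le C\kappa\delta\Lambda^{1/2}\|z\|_\Sigma\|x\|_\Sigma .$$
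As $\|z\|_\Sigma^2=z'\Sigma x-\sum_kz'\Sigma x_k$, it follows that $\|z\|_\Sigma\le(1+o(1))\|x\|_\Sigma$.

Now apply the Cauchy–Schwarz inequality blockwise, using (5.2) and (5.3):
$$\|x\|_\Sigma^2=\theta'z+\sum_k\theta'x_k\le\big\{(1+o(1))Q_0^{1/2}+(C\Lambda Q_1)^{1/2}\big\}\|x\|_\Sigma .$$
The lemma follows because $\|x\|_\Sigma^2=\theta'\Sigma^{-1}\theta$ and $\Lambda/w\to0$. $\square$

**Lemma 3.** *Let $Y_1,\dots,Y_N$ be iid standardized vectors in $\mathbb R^d$ satisfying (C.1), with $d=o(N)$. Let $\Theta$ be nonrandom with $N^{-8}\mathbb I\preceq\Theta\preceq N^{-1}\mathbb I$, and put $G=(N^{-1}\sum_iY_iY_i'+\Theta)^{-1}$. Then $E\|G\|^4\le C$. Moreover, there is a number $g\in[1,1+Cd/N]$ such that*
$$E(u'Gv-g\,u'v)^2\le C/N\quad\text{for all unit vectors }u,v .$$

*Proof.* We use the following consequence of Theorem 1.1 of Oliveira (2016). If $E(u'Y_1)^4\le(K+1)|u|^4$ and $d\le cN$, the smallest eigenvalue of $N^{-1}\sum_iY_iY_i'$ exceeds $1/2$ with probability at least $1-2e^{-cN}$.

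Let $G_1$ be $G$ with $Y_1$ omitted. Since $G\preceq G_1\preceq N^8\mathbb I$, we get $E\|G\|^4\le E\|G_1\|^4\le C$. With $t=Y_1'G_1Y_1/N$,
$$G=G_1-\frac{G_1Y_1Y_1'G_1}{N(1+t)},$$
so $E\{u'(G-G_1)v\}^2\le C/N^2$. The Efron–Stein inequality gives $\operatorname{Var}(u'Gv)\le C/N$, and the same bound follows for $G_1$. Thus $\operatorname{Var}(\operatorname{tr}G_1)\le Cd^2/N$. By (C.1),
$$\operatorname{Var}(t)\le Cd/N^2+Cd^2/N^3\le C/N .$$

Set $g=1+Et$. By exchangeability,
$$\mathbb I-\Theta EG=E(Y_1Y_1'G)=E\{Y_1Y_1'G_1/(1+t)\}.$$
Replacing $1+t$ by $g$ changes the $(u,v)$ bilinear form of the right side by at most
$$\{E(u'Y_1)^2(Y_1'G_1v)^2\}^{1/2}\operatorname{Var}(t)^{1/2}\le CN^{-1/2}.$$
Therefore $E(u'G_1v)=g\,u'v+O(N^{-1/2})$, which completes the proof. $\square$

### 5.2 Proof of Theorem 1

**Proposition.** *Under (C.1)–(C.3), the matrix $V=\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$ satisfies*
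$$\|V\|_F^2=(1+o_p(1))p,\qquad\|V\|=o_p(p^{1/2}),\tag{5.4}$$
*and, for every nonrandom sequence $\theta$,*
$$\theta'\hat\Omega\theta\ge(1-o_p(1))\,\theta'\Sigma^{-1}\theta.\tag{5.5}$$

*Proof.* For large $n$, (C.3) gives $\Lambda\le w\le m^{1/2}$. Since $\omega(m)\ge m^{-2}$, we have $\kappa\le n^{5/2}$. After standardizing any block, the ridge $n^{-4}\mathbb I$ therefore becomes a matrix $\Theta$ as in Lemma 3.

Standardize $B_k$ by $\Sigma_{B_k}^{-1/2}$, so that $S_{B_k}^{-1}$ becomes a matrix $G^{(k)}$ of the form in Lemma 3. Standardize $I_k$ by the triangular map that sends $\theta_{I_k}$ to
$$\nu=(\nu_1,\nu_2)=(\Sigma_{J_k}^{-1/2}\theta_{J_k},\ \Psi_k^{-1/2}r_k).$$
Then $S_{I_k}^{-1}$ becomes another such matrix $G$. By block inversion, $S_{I_k}^{-1}-S_{J_k}^{-1}$ becomes $H_k=G_{\cdot2}G_{22}^{-1}G_{2\cdot}$. This matrix has rank $b$, satisfies $0\preceq H_k\preceq G$, and obeys
$$\nu'H_k\nu\ge\nu_2'G_{22}\nu_2+2\nu_2'G_{21}\nu_1 .$$

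Summed over $k$, the $|\nu_2|^2$ equal $Q_1$. By (5.2), the $|\nu_1|^2$ sum to at most $4Q_0$. Lemma 3 now gives $\theta'\hat\Omega\theta\ge Q_0+wQ_1-\rho$, where
$$E|\rho|\le C(m/N+N^{-1/2})(Q_0+wQ_1)+CwN^{-1/2}(Q_0Q_1)^{1/2}.$$
This is $o(Q_0+wQ_1)$ because $w/N\to0$. Lemma 2 then yields (5.5).

Write $V=V_0+wV_1$ according to (2.1). We have $V_0=F'(\bigoplus_kG^{(k)})F$ for a matrix $F$ with $\|FF'-\mathbb I\|\le2\kappa\delta$, by (5.2). So the nonzero eigenvalues of $V_0$ equal those of $\bigoplus_kG^{(k)}$ up to factors $1+o(1)$. By Lemma 3,
$$\sum_kE\|G^{(k)}-\mathbb I\|_F^2=o(p),\qquad\sum_kE\operatorname{tr}(G^{(k)})^4\le Cp .$$
The big blocks contain $(1-o(1))p$ coordinates. Hence $\|V_0\|_F^2=(1+o_p(1))p$ and $\|V_0\|=O_p(p^{1/4})$.

The same argument, applied separately to even and odd $k$, gives
$$E\|wV_1\|_F^2\le Cw^2\sum_kE\|H_k\|_F^2\le Cw^2bp/m=o(p).$$
This proves (5.4). $\square$

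*Proof of Theorem 1.* Steps 1–3 use only (C.1), (5.4), (5.5), $N=o(n)$, and the fact that $\hat\Omega$ is nonnegative definite and depends on the pilot sample alone. Expectations in these steps are conditional on the pilot sample.

*Step 1: Quadratic approximation.* Put $\xi_i=\hat\Omega^{1/2}(X_i-\mu)$ for $i\le n_1$. Their covariance matrix $\tilde V$ has the same eigenvalues as $V$. Let $\mu_1$ be a function of the pilot sample such that $\nu=\hat\Omega^{1/2}(\mu-\mu_1)$ satisfies $n|\nu|^2=O(p^{1/2})$. Set
$$Z=\nu+\bar\xi,\qquad c_i=2\lambda Z'(\xi_i-\bar\xi)/n_1 .$$

Uniform weights give $-\log R_n(\mu_1)\le\lambda|Z|^2$. For general weights $u_i=n_1\pi_i$, the penalty is at least $\lambda|Z|^2+\sum_iu_ic_i$. We also have $\sum_i(u_i-1)=0$ and
$$-\log u+uc+u-1\ge\log(1+c)\ge c-c^2\qquad(u>0,\ |c|\le1/2).$$
Since $\sum_ic_i=0$, on the event $\{\sum_ic_i^2\le1/4\}$ we obtain
$$0\le\lambda|Z|^2+\log R_n(\mu_1)\le\sum_ic_i^2.\tag{5.6}$$

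A sum of squared deviations is smallest about the mean, so
$$\sum_ic_i^2\le Cp^{-2}\sum_i(Z'\xi_i-\operatorname{tr}V/n_1)^2 .$$
Furthermore,
$$Z'\xi_i-\frac{\operatorname{tr}V}{n_1}=\nu'\xi_i+\frac{|\xi_i|^2-\operatorname{tr}V}{n_1}+\frac1{n_1}\sum_{j\ne i}\xi_j'\xi_i .$$
By (C.1) and (5.4),
$$E\sum_ic_i^2\le Cp^{-2}(n|\nu|^2\|V\|+\|V\|_F^2)=O_p(p^{-1}).$$
The factor in front of the braces in (2.3) is $O(p^{1/2})$. Also, $n_1\nu'\bar\xi/\sqrt p$ has variance at most $n|\nu|^2\|V\|/p=o_p(1)$. Thus (5.6) gives
$$T_n(\mu_1)=U_n+\frac{n_1|\nu|^2}{\sqrt{2p}}+o_p(1),\qquad U_n=\frac{\sum_{i\ne j}\xi_i'\xi_j}{(n_1-1)\sqrt{2p}}.\tag{5.7}$$

*Step 2: The null limit.* Theorem 1 of Hall (1984) states that a degenerate U-statistic with symmetric kernel $H$ is asymptotically normal, when divided by its standard deviation, if
$$(E\,\Gamma^2+n^{-1}EH^4)/(EH^2)^2\to0,\qquad\Gamma(x,y)=EH(\xi_1,x)H(\xi_1,y).$$
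For $H(x,y)=x'y$, we have $EH^2=\|V\|_F^2$ and $E\Gamma^2=\operatorname{tr}V^4\le\|V\|^2\|V\|_F^2$. Moreover,
$$EH^4\le(K+1)E(\xi_1'\tilde V\xi_1)^2\le C\|V\|_F^4 .$$
Apply the theorem conditionally, along subsequences on which (5.4) holds almost surely. This gives $U_n\to^dN(0,1)$, and (5.7) with $\nu=0$ proves the first limit.

*Step 3: Power.* Let $\theta=\mu-\mu_0$ and $\hat h=n_1\theta'\hat\Omega\theta/\sqrt{2p}$. The function $f(s)=T_n(\mu-s\theta)$ is convex, because $-\log R_n$ is a partial minimum of a jointly convex function. Fix $M>0$ and put $s=1\wedge(M/\hat h)^{1/2}$. By (5.7),
$$f(0)=U_n+o_p(1),\qquad f(s)=U_n+(\hat h\wedge M)+o_p(1).$$
Outside an event of vanishing probability, $s<1$ implies $f(s)>f(0)$, and hence $f(1)\ge f(s)$. By (5.5),
$$T_n(\mu_0)=f(1)\ge U_n+\{h(\mu)\wedge M\}-o_p(1).$$
Letting $M\to\infty$ proves (3.1).

*Step 4: Tuning.* Suppose that $\kappa\bar\Delta_n\to0$. Let $\epsilon=1/|\log(l/n+\kappa\bar\Delta_n)|$, $N=\lfloor\epsilon n\rfloor$, $m=\lfloor\epsilon^2n\rfloor$ and $x=m/l$. Both $l/n$ and $\kappa\bar\Delta_n$ tend to zero faster than any power of $\epsilon$.

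If $\beta\le2$, take $w=1/\epsilon$ and $b=\lfloor\epsilon^3m\rfloor$. Then $\Lambda\to1$, $\kappa a(b)\to0$, and (C.3) holds.

If $\beta>2$, let $\gamma\in(2,5/2]$ be the exponent in $\bar\Delta_n$. Take $w=\epsilon x^{\gamma-2}$ and $b=\lceil lx^{5-2\gamma}\rceil$. Then $w^2b/m\le2\epsilon^2$ and
$$\Lambda/w=(x^{2-\gamma}+\kappa x^{-\gamma})/\epsilon\to0 .$$
For $\beta=\infty$ we have $a(b)=0$. For finite $\beta$ and large $n$,
$$\kappa a(b)\Lambda^{1/2}\le\kappa x^{-\beta(5-2\gamma)+(\gamma-2)/2}=\kappa x^{-\gamma}\to0 .\qquad\square$$

### 5.3 Proof of Theorem 2

Take $\mu_0=0$. The lower bounds use a model in which the noise cancels along an unknown direction.

Let $n_0\ge20$ be a sample size and let $1\le k\le n_0$. Set $L=\lceil2n_0/k\rceil$ and $d=kL$, so that $d\in[2n_0,3n_0]$. Given $\vartheta\in\mathbb R^k$ and a $k\times d$ matrix $\Gamma=[\Gamma_1,\dots,\Gamma_L]$ with square blocks, define
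$$U_j=\frac{\xi_j}L,\qquad Y_j=\frac{\Gamma_j\xi_j}{\sqrt k\,L}+Z_j-Z_{j-1}+\frac\vartheta L,\qquad1\le j\le L.\tag{5.8}$$
Here $Z_0=Z_L=0$, and the other $\xi_j,Z_j$ are iid $N(0,\mathbb I_k)$.

In the order $(U_1,Y_1,U_2,Y_2,\dots)$, the covariance matrix has bandwidth $3k-1$. If $\|\Gamma\|\le4\sqrt d$, its norm is at most $(1/L+4/\sqrt L+2)^2\le36$. For a unit vector $u$,
$$\sum_j\big(u'Y_j-k^{-1/2}u'\Gamma_jU_j\big)=u'\vartheta,\tag{5.9}$$
and the coefficient vector on the left has squared length at most $L+16d/k=17L$.

Let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 4.** *There is a prior for $\Gamma$, supported on $\{\|\Gamma\|\le4\sqrt d\}$, with the following property. Let the first $r$ coordinates of $\vartheta$ be iid $N(0,t)$, independent of $\Gamma$, and let the others be zero. Let $P_t$ be the resulting mixture law of $n_0$ observations from (5.8). Then $\mathsf H^2(P_t,P_0)\le Cr(tn_0L)^2$.*

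*Proof.* Let $\mathcal K=\{\|\Gamma\|\le3\sqrt d\}$ and $\psi=(1-\operatorname{dist}(\Gamma,\mathcal K)^2)_+$, using the Frobenius distance. Give $\Gamma$ a density proportional to $\psi^4$ times the standard Gaussian density. By Gaussian concentration, the complement of $\mathcal K$ has Gaussian measure at most $e^{-d/2}$.

Arrange the observations in columns. Then each $Z_j$ is $k\times n_0$, and the $\xi_j$ form a $d\times n_0$ matrix $\Xi$ with row blocks $\Xi_j$. Put $y=\Xi(\Xi'\Xi)^{-1}\mathbf 1$, with blocks $y_j$, so that $\Xi'y=\mathbf 1$. Substitution in (5.8) shows that the data with parameter $\vartheta$ coincide with the data with parameter $0$ after the shift
$$\Gamma\mapsto\Gamma+\sqrt kL\,\vartheta y',\qquad Z_j\mapsto Z_j+\vartheta\Big(\frac jL\mathbf 1-\sum_{i\le j}\Xi_i'y_i\Big)' .$$
This shift preserves $Z_0=Z_L=0$. Given $\Xi$, it is $\rho$ times a linear isometry applied to $\vartheta$, where
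$$\rho^2\le dL|y|^2+2Ln_0+2L\|\Xi\|^2|y|^2 .$$
Since $|y|^2$ is distributed as $n_0/\chi^2_{d-n_0+1}$ and $E\|\Xi\|^8\le Cd^4$, we have $E\rho^4\le C(n_0L)^2$.

Let $f$ be the joint density of $(\Gamma,Z)$. Let $f_s$ be its convolution with a centered Gaussian law having variance $s$ in each direction of a fixed $r$-dimensional subspace. It suffices to show that $\mathsf H^2(f_s,f)\le Crs^2$ for every such subspace. The lemma then follows on taking $s=t\rho^2$, averaging over $\Xi$, and noting that the data are a function of $(\Xi,\Gamma,Z)$.

Let $\nabla$, $\triangle$ and $x$ be the gradient, the Laplacian and the coordinate vector along the subspace. The squared distance to a convex set has a 2-Lipschitz gradient. Hence $\psi^4$ has a Lipschitz gradient, with $|\nabla\psi^4|\le8\psi^3$ and $|\triangle\psi^4|\le56r\psi^2$ almost everywhere. Both derivatives vanish in the interior of $\mathcal K$. With expectations under the standard Gaussian law,
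$$\int\frac{(\triangle f)^2}f\le CE(|x|^2-r)^2+CE\big[(|x|^2+r^2)\,1\{\Gamma\notin\mathcal K\}\big]\le C(r+r^2e^{-d/4})\le Cr .$$

By the heat equation, $\partial_sf_s$ is the convolution of $\triangle f/2$ with the same Gaussian law. The Cauchy–Schwarz inequality therefore gives
$$\int(\partial_sf_s)^2/f_s\le\tfrac14\int(\triangle f)^2/f .$$
Thus $\|\partial_s\sqrt{f_s}\|_{L^2}\le C\sqrt r$. Integrating in $s$ finishes the proof. $\square$

To embed the model, take $q=\lfloor p/(2d)\rfloor$ independent copies of (5.8), with independent parameters, and multiply them by $\sigma$. Fill the unused coordinates with zeros, and add $N(0,\kappa^{-1}\mathbb I_p)$ noise to each observation. If $\kappa\ge2$, either of the following choices gives $\Sigma\in\mathcal C$.

* (i) $k=\lfloor(l+1)/3\rfloor$ and $\sigma^2=1/72$. Then $\Sigma$ has bandwidth $l$, and $L\le Cn_0/l$.
* (ii) For $\beta<\infty$: $k=n_0$, $L=2$ and $\sigma^2=(l/3n_0)^\beta/72$. Then $\Sigma$ has bandwidth $3n_0$ and lies within $a(3n_0)$ of $\kappa^{-1}\mathbb I_p$.

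We have $\mu'\Sigma^{-1}\mu\ge(v'\mu)^2/v'\Sigma v$ for every $v\neq0$. By (5.9), each copy therefore contributes at least
$$\sigma^2\kappa|\vartheta|^2/(17L)\tag{5.10}$$
to $\mu'\Sigma^{-1}\mu$.

*Part (a).* Pass to a subsequence along which $\kappa\Delta_n$ is bounded or tends to infinity. In the first case $h_n\to0$, and the claim follows from the oracle power at $\Sigma=\mathbb I_p$.

In the second case, take $n_0=n$. Use (i) if $\beta\ge5/2$ and (ii) otherwise, so that $\sigma^2L^{-5/2}\ge c\Delta_n$. Fix $\epsilon>0$, and let $r=k$ and $t=\epsilon/(nL\sqrt{qk})$. By Lemma 4 and the subadditivity of $\mathsf H^2$ over products, the null and alternative mixtures are within $C\epsilon$ in total variation.

Since $qk\ge p/(4L)$, the bound (5.10) shows that, under the alternative prior,
$$h(\mu)\ge c\,\epsilon\,\kappa\sigma^2L^{-5/2}\,\chi^2_{qk}/(qk).$$
The last ratio is bounded away from zero in probability. So $h(\mu)\ge h_n$ with prior probability tending to one. The minimal power is therefore at most $\alpha+C\epsilon+o(1)$, and $\epsilon$ is arbitrary.

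*Part (b).* Choose $t\le1$ with $t/\bar\Delta_n\to\infty$ so slowly that $h_n/(1+\kappa t)\to\infty$. Add independent $N(0,t\mathbb I_p)$ noise to the observations, and divide them and $\mu_0$ by $\sqrt2$. The new data satisfy (C.1) and have covariance matrix in $\mathcal C(\beta,l,2/t)$. Since $\Sigma+t\mathbb I_p\preceq(1+\kappa t)\Sigma$, their distance from $H_0$ is at least $h_n/(1+\kappa t)$. Now apply Theorem 1.

*Part (c).* Take $n_0=3n$, which is possible because $p\ge18n$. Use (i) if $\beta\ge2$ and (ii) otherwise. If the claim fails, then $M_n=o(\kappa\sigma^2/L^2)$ along a subsequence, and $\kappa\to\infty$ there because $M_n\ge1$.

Give a nonzero mean to the first copy only, with $r=1$ and $t=\epsilon/(nL)$. Choose $\epsilon$ so that the two mixtures are within $0.1$ in total variation. The mean is $\vartheta_1e$ for a known vector $e$, and $e'\Sigma^{-1}e\ge\sigma^2\kappa/(17L)$ by (5.10).

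Compute $\hat\Sigma$ from $n$ normalized differences of pairs, and let $\bar X$ be the average of the remaining $n$ observations. On the event $\{\Sigma\preceq\hat\Sigma\preceq M_n\Sigma\}$, the statistic
$$\sqrt n\,e'\hat\Sigma^{-1}\bar X\big/(e'\hat\Sigma^{-1}e)^{1/2}$$
is conditionally normal with variance at most one. Its squared mean is zero under the null. Under the alternative it is at least $n\vartheta_1^2\sigma^2\kappa/(17LM_n)$, which tends to infinity in probability. Rejecting when the statistic exceeds 2 in absolute value gives size at most $0.3$ and power at least $3/4-o(1)$. This contradicts the total variation bound. $\square$

### 5.4 Proof of Theorem 3

*Part (a).* Let $\epsilon=1/|\log\{l\log p/n+\kappa\omega(n/\log p)\}|$, $N=\lfloor\epsilon n\rfloor$ and $m=\lfloor\epsilon^4n/\log p\rfloor$. Then $m/l\to\infty$ and $\kappa\omega(m)\to0$. Define $S$ without the ridge term. Call a matrix $A$ *compatible* if
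$$(1-\epsilon)A_J\preceq S_J\preceq(1+\epsilon)A_J\quad\text{whenever }|J|\le m .$$
Bernstein's inequality, a net of size $9^m$ and a union bound over $J$ show that $\Sigma$ is compatible with probability at least $1-2(9p)^me^{-c\epsilon^2N}\to1$. Let $\hat\Sigma$ be a measurably chosen compatible member of $\mathcal C^*$, or $\mathbb I_p$ if there is none.

Suppose that $\Sigma$ is compatible, and put $H=\hat\Sigma-\Sigma$. For $|J|\le m$ we have both $\pm H_J\preceq3\epsilon\Sigma_J$ and $\pm H_J\preceq3\epsilon\hat\Sigma_J$.

In an order of the coordinates that places $\Sigma$ in $\mathcal C$, let $\chi_s(i)$ be proportional to $(1-|i-s|/\lfloor m/2\rfloor)_+$ for $s\in\mathbb Z$, normalized so that $\sum_s\chi_s(i)^2=1$. Put $W=\sum_s\chi_s\chi_s'$. Define $\hat W$ in the same way, using an order that places $\hat\Sigma$ in $\mathcal C$. Lemma 1 applies to $(\Sigma,W)$ and to $(\hat\Sigma,\hat W)$.

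Each $\chi_s$ has at most $m$ nonzero entries. So, for large $n$,
$$\pm H*W\preceq3\epsilon\,\Sigma*W\preceq6\epsilon\Sigma,\qquad\pm H*\hat W\preceq6\epsilon\hat\Sigma .$$
Hadamard multiplication by $\hat W$ preserves the semidefinite order. Hence
$$\pm H*W*\hat W\preceq6\epsilon(\hat\Sigma*\hat W-H*\hat W)\preceq24\epsilon\hat\Sigma .$$
By (5.1) and Lemma 1,
$$\|H*(\mathbf 1-W)*(\mathbf 1-\hat W)\|\le2\|\Sigma*(\mathbf 1-W)\|+2\|\hat\Sigma*(\mathbf 1-\hat W)\|\le C\omega(m).$$

Since $\mathbf 1=W+\hat W-W*\hat W+(\mathbf 1-W)*(\mathbf 1-\hat W)$, these bounds give $\pm H\preceq o(1)(\Sigma+\hat\Sigma)$. Therefore $\hat\Omega=\hat\Sigma^{-1}$ satisfies (5.4) and (5.5), and Steps 1–3 of Section 5.2 apply.

*Part (b).* For $\beta\le2$ the claim follows from Theorem 2(a). So assume that $\kappa(l/n)^2\to\infty$. The idea is to hide the variables $U_j$ of (5.8) among many others, and then to use the second moment method.

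Fix $M\ge2$ and $\epsilon>0$. Put
$$k=l-1,\qquad L=\lceil6n(\log M)/k\rceil,\qquad d=kL,\qquad s=L^{-2}/(1-1/M).$$
Let $\mathcal L$ be the Laplacian of the path on $L$ vertices. Under a law $Q$, let $U\sim N(0,s\mathbb I_{d^2})$ and $Y\sim N(0,s\mathbb I_L+\mathcal L)$ be independent.

Draw $L$ disjoint subsets of $\{1,\dots,d^2\}$, each of size $k$, uniformly at random. Let the rows of $A$ be their indicators divided by $\sqrt k$. Then $AA'=\mathbb I_L$, and $u=A'\mathbf 1/\sqrt L$ is a unit vector. Let $P_{A,\tau}$ be the Gaussian law with the same marginal covariances as $Q$, with $\operatorname{Cov}(Y,U)=L^{-2}A$, and with $EU=\tau\sqrt s\,u$ and $EY=0$.

The covariance matrix of $P_{A,\tau}$ is $(s/M)\mathbb I$ plus that of $(\xi/L,\,A\xi/L+\zeta)$, where $\xi\sim N(0,\mathbb I)$ and $\zeta\sim N(0,\mathcal L)$ are independent. Thus the covariance matrices of $Q$ and $P_{A,\tau}$ have eigenvalues in $[s/M,10]$. Both have bandwidth $l$ once each $Y_j$ is placed after its subset. After division by 10 they are admissible for $\mathcal C^*$ when $n$ is large. The vector $(-A'\mathbf 1,\mathbf 1)$ shows that the mean of $P_{A,\tau}$ has squared Mahalanobis norm at least $M\tau^2/2$.

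Standardize $U$ and $Y$ separately. The cross-covariance becomes
$$R=(1-1/M)\sqrt s\,(s\mathbb I+\mathcal L)^{-1/2}A,\qquad\|R\|\le1-1/M .$$
For $x\perp\mathbf 1$ we have $x_j^2\le L\,x'\mathcal Lx$. So the diagonal entries of $s(s\mathbb I+\mathcal L)^{-1}$ are at most $1/L+sL\le3/L$. Hence $R$ has $d$ nonzero columns, each of squared length at most $3/d$.

Let $(\tilde A,\tilde R,\tilde u)$ be an independent copy, and let $J$ be the number of coordinates of $U$ selected by both. This variable is hypergeometric with mean one, so $Ee^{tJ}\le\exp(e^t-1)$. Gaussian integration gives
$$\int\frac{dP_{A,\tau}\,dP_{\tilde A,\tilde\tau}}{dQ}=\frac{e^{\tau\tilde\tau y}}{\det(\mathbb I-R\tilde R')},\qquad y=u'\tilde u+(\tilde Ru)'(\mathbb I-R\tilde R')^{-1}R\tilde u .$$

We have $u'\tilde u=J/d$ and $|\tilde Ru|,|R\tilde u|\le\sqrt3J/d$. Hence $|y|\le(J/d)(1+3MJ/d)$.

The matrix $R\tilde R'$ has nuclear norm at most $3J/d$, which bounds the sum of the moduli of its eigenvalues. Each modulus is at most $1-1/M$, and $\log(1-x)\ge-2x\log M$ on $[0,1-1/M]$. Therefore
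$$\det(\mathbb I-R\tilde R')^{-n}\le M^{6nJ/d}\le e^J .$$

Set $n\tau^2=\epsilon d^2/\sqrt p$ and $\eta=\epsilon d/\sqrt p$. Then $\eta\to0$, because $p/n^2\to\infty$. For large $n$ we have $n\tau^2|y|\le\min(J,4\eta J^2)$. Let $\bar P_0$ be the average of $P_{A,0}^n$ over $A$. Let $\bar P_1$ be the average of $P_{A,\pm\tau}^n$ over $A$ and a random sign. Then
$$\int\frac{(d\bar P_1-d\bar P_0)^2}{dQ^n}=E\frac{\cosh(n\tau^2y)-1}{\det(\mathbb I-R\tilde R')^n}\le16\eta^2E(J^4e^{2J})\le C\eta^2,$$
where $C$ does not depend on $M$. Consequently, the chi-squared divergence of $(\bar P_1+Q^n)/2$ from $(\bar P_0+Q^n)/2$ is at most $C\eta^2$.

Take $q=\lfloor p/(d^2+L)\rfloor\to\infty$ independent blocks with these mixture laws, rescaled as above, and fill the other coordinates with standard normal variables. Since $q\eta^2\le\epsilon^2$, the total divergence is at most $e^{C\epsilon^2}-1$.

Under the alternative, at least $q/3$ blocks carry a nonzero mean with probability tending to one. On that event,
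$$h(\mu)\ge\frac q3\cdot\frac{Mn\tau^2}{2\sqrt{2p}}\ge c\,\epsilon M .$$
Choose $\epsilon$ small, and then $M$ so large that $c\epsilon M>\sup_nh_n$. This proves the claim. $\square$
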